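# Near-Optimal Convergence Time for Decentralized Learning over Every Heterogeneous Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the NetMax model of decentralized training, each worker pulls data from one neighbor at a time, and the duration of a pull depends on the link. Zhou et al. give an $O(1/\sqrt k)$ convergence rate in this model for smooth strongly convex losses. Later accelerated methods are faster, but on general networks their guarantees pay for about $\sqrt\kappa$ aggregations over all $M$ workers, where $\kappa$ is the condition number. We propose PullLadder, which replaces most of these aggregations by random samples of many different sizes. It converges to the exact optimum with heterogeneous data, on static and dynamic networks. Up to logarithms, it is never slower than full aggregation and can be $\sqrt M$ times faster. We also prove a lower bound for zero-respecting algorithms that matches up to logarithms on every symmetric network, at every noise level. The optimal time is determined by three network quantities: the time to gather all workers, the time to gather a random sample, and the time to pool enough workers to average out the noise.

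## I. Introduction

Training jobs often span machines, racks and data centers whose links differ widely in speed. A worker that waits on a slow link cannot spend that time on a fast one. The choice of whom to contact therefore affects the training time as much as the optimizer does.

Zhou et al. [1] study this choice with NetMax. Each worker repeatedly pulls the model of one random neighbor, and a monitor tunes the probabilities to shorten the convergence time. For smooth strongly convex losses, they state geometric convergence to a noise floor and a rate $O(1/\sqrt k)$ after $k$ iterations. Their analysis uses bounded gradients and a minimizer common to all local losses.

Stronger guarantees now exist. Let $B$ be the time needed to gather information from all $M$ workers, and let $Q$ be the time one worker needs to average its gradient noise down to the target accuracy. Accelerated minibatch SGD on a spanning tree (see [2], [4]) takes, up to logarithms, time

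$$B\sqrt\kappa+Q/M. \tag{1}$$

The guarantees for accelerated gossip [2], [3] are no better than (1) in this model (Section VI). Finite-sum methods [10], [11] improve on (1) on a star when gradients are exact. The lower bounds in [2], [4], [9] concern worst-case graphs or other communication models, and leave open what is achievable on a given network.

We therefore ask: *what is the shortest convergence time on a given heterogeneous network, when each worker pulls from one neighbor at a time?* Up to logarithms, the answer is

$$B+\sqrt\kappa\,\Phi+\min_{1\le N\le M}\Big\{\sqrt\kappa\,\Psi(N)+\frac QN\Big\}. \tag{2}$$

Here $\Phi$ measures the cost of gathering random workers, and $\Psi(N)$ the cost of reducing the noise variance by a factor $N$. Both are at most $B$.

Our contributions are the following.

- We give a multilevel accelerated algorithm and a communication policy that attain (2), without bounded gradients or a common local minimizer. On dynamic networks, the bound depends on the average network condition over the steps.
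- We prove that no zero-respecting algorithm beats (2) by more than logarithmic factors, on any symmetric network.
- We evaluate (2) on three networks. The gain over (1) reaches $\sqrt M$, and intermediate noise regimes of order $Q^{1/2}$ and $Q^{1/3}$ appear.

Section II sets up the model and Section III describes the method. Section IV states the theorems, and Section V works out the examples. Sections VI and VII contain related work and conclusions. The proofs are in the Appendix.

## II. Preliminaries

### A. Problem Formulation

The workers $V=\{1,\dots,M\}$, $M\ge2$, are the vertices of an undirected graph. Worker $i$ has a loss $f_i$, and together they solve

$$\min_x f(x)=\frac1M\sum_{i=1}^M f_i(x).$$

The variable $x$ lies in a Hilbert space, and all bounds are independent of its dimension. The workers start from a common point $x^0$ and seek $\hat x$ with $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$, where $x^*$ minimizes $f$. The parameters in Table I are known. We write $\log$ for $\log_2$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide only absolute constants and fixed powers of $\log M$.

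**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $L,\ \mu,\ \kappa=L/\mu$ | smoothness, strong convexity, condition number |
| $\sigma^2$ | variance bound for a stochastic gradient |
| $R$ | upper bound on the distance from $x^0$ to $x^*$ |
| $C>0$ | time to compute a stochastic gradient |
| $t_{i,m}$ | time for worker $i$ to pull from neighbor $m$ |
| $Q=C\sigma^2/(\mu^2\varepsilon)$ | noise-averaging time of one worker |

### B. Definitions

**Pulls.** If $i$ starts to pull from $m$ at time $t$, it receives at time $t+t_{i,m}$ data that $m$ held at time $t$. A worker has at most one pull and one gradient computation in progress. Being pulled costs nothing and conveys nothing. Except in Theorem 2, we take $t_{i,m}=t_{m,i}\ge C$. This is the iteration model of [1] with equal processors and symmetric links.

**Gathering time.** A *relay* from $m$ to $i$ is a sequence of pulls that carries data from $m$ to $i$, each starting no earlier than the previous one ends. It may be empty if $m=i$. Let $\tau_v(A)$ be the least duration of a schedule containing a relay from every member of $A$ to $v$.

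**Root.** Measure distances by shortest paths with lengths $t_{i,m}$. The root $c$ is the center of a smallest ball containing at least $s_0=\max\{1,\lfloor M/8\rfloor\}$ workers. Put $B=\tau_c(V)$.

**Sampling cost.** For $1\le k<M$, draw $k$ workers independently and uniformly. Let $G(k)$ be the least time within which they can be gathered at $c$ with probability at least $1/2$. Put $G(M)=B$ and

$$\Phi=\max_{1\le k\le M}\frac{G(k)}{\sqrt k}.$$

**Pooling cost.** For nonempty $S\subseteq V$ let $w_S=|S|/M$. For an integer $1\le N\le M$, define

$$\tau(S,N)=\min\{\tau_v(A):\ v\in V,\ A\subseteq S,\ |A|=\lceil w_S^2N\rceil\},\qquad \Psi(N)=\max_S\sqrt{w_S}\;\tau(S,N).$$

The definitions give

$$\max\{B/\sqrt M,\ C/\sqrt2\}\le\Phi\le B,\qquad 0=\Psi(1)\le\Psi(N)\le B, \tag{3}$$

where the bound involving $C$ follows from $G(2)\ge C$. We abbreviate $\Lambda(N)=B+\sqrt\kappa\,(\Phi+\Psi(N))$.

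## III. Approach

### A. Overview

**Network monitor.** As in [1], a monitor sees the link times but no training data. It fixes $N$ and publishes a family of *samplers*. A sampler of size $k$ is a random weight vector $a\in\mathbb R^M$ such that, for all vectors $v_1,\dots,v_M$,

$$\mathbb E\Big\|\sum_i a_iv_i-\frac1M\sum_iv_i\Big\|^2\le\frac{8}{kM}\sum_i\|v_i\|^2,\qquad \mathbb E\|a\|^2\le\beta:=\frac{12+8\ln M}{N}. \tag{4}$$

The first condition controls data heterogeneity, and the second controls gradient noise. A sampler may be biased, which allows small samplers to skip workers that are hard to reach.

**Workers.** The workers share a clock and a random seed, so they agree on each draw of $a$ and on its schedule. The root sends query points to the support of $a$ and gathers a weighted sum of gradients. Each pull carries one vector, and the root stores $O(\log M)$ vectors.

### B. The Multilevel SGD Algorithm

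Set

$$J=\lceil\log_{16}\min\{\kappa,M\}\rceil,\quad n=J+1,\quad p_j=4^{-j},\quad \eta=\frac1{1600L},\quad \gamma=\frac1{40\sqrt{n\kappa}},$$

$$K=\Big\lceil\frac1\gamma\ln\frac{4n\kappa R^2}{\varepsilon}\Big\rceil,\qquad \bar b=1+728\,n^2\gamma\beta\,\frac QC,\qquad b_l=\big\lceil \bar b\,(1-\gamma/2)^{K-1-l}\big\rceil .$$

For each level $j=0,\dots,J$, the root keeps an anchor $u_j$ and an estimate $h_j$ of $\nabla f(u_j)$. In step $l$, let $\hat\nabla_jf_i$ denote the mean of $b_l/p_j$ fresh stochastic gradients of $f_i$. The level-$j$ estimate of $\nabla f(x)$ is

$$\hat g_j(x)=h_{j+1}+\sum_ia_i\big(\hat\nabla_jf_i(x)-\hat\nabla_jf_i(u_{j+1})\big)\quad(j<J),\qquad \hat g_J(x)=\frac1M\sum_i\hat\nabla_Jf_i(x),$$

where $a$ is a fresh draw from the sampler of size $8\cdot16^j$.

**Algorithm 1 (PullLadder).**

1. Set $z=u_0=\dots=u_J=x^0$. Evaluate $\hat g_J(x^0)$ once, using $b_0$, and store it in every $h_j$.
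2. For $l=0,\dots,K-1$:
   - (a) Let $x$ be the weighted mean of $z,u_0,\dots,u_J$ defined by
   $$n\gamma(1-\gamma)(z-x)+\sum_{j=0}^J(p_j-\gamma)(u_j-x)=0. \tag{5}$$
   - (b) Draw independent $\chi_j\sim\mathrm{Bernoulli}(p_j)$ and put
   $$g=\hat g_0(x)+\sum_{j=1}^J\frac{\chi_j}{p_j}\big(\hat g_j(x)-\hat g_{j-1}(x)\big).$$
   Each $\hat g_j(x)$ is evaluated at most once, and only if needed.
   - (c) Put $x^+=x-\eta g$ and replace $z$ by $(1-\gamma)z+\gamma x-(\gamma/\mu)g$.
   - (d) For each $j$, using a fresh coin of probability $p_j$, replace $(u_j,h_j)$ by $(x^+,\hat g_j(x^+))$. All these estimates are evaluated before any replacement.
3. Send $\hat x=u_0$ to all workers.

The frequency of level $j$ falls as $4^{-j}$, while the policy below bounds its cost by a multiple of $4^j$. All levels below $J$ therefore obey the same bound on expected cost.

### C. Communication Policy Generation

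A uniform sample of $k$ workers meets the first condition in (4), but reduces the noise variance only by a factor of about $k$. We therefore attach a team to each sampled worker. Workers that are hard to pool get small teams.

**Algorithm 2 (sampler of size $k$).** If $k\ge M$, return $a=\mathbf 1/M$. Otherwise:

1. Start with $S=V$. While $w_S>1/k$:
   - Choose $A\subseteq S$ attaining $\tau(S,N)$, together with its gathering tree (Lemma 1).
   - List $A$ in depth-first order and cut the list into teams of $\lceil w_SN/k\rceil$ workers, the last possibly smaller.
   - Remove $A$ from $S$.
2. Draw $X_1,\dots,X_k$ independently and uniformly from $V$. Each draw spreads weight $1/k$ evenly over its team. A draw without a team contributes nothing. Let $a$ be the sum of these weights.
3. Repeat step 2 until $\tau_c(\operatorname{supp}a)\le c_0\sqrt k\,(\Phi+\Psi(N))\log^2M$, where $c_0$ is the absolute constant of Lemma 2.

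Appendix B shows that this sampler satisfies (4). We count gradient and communication time only. Computing exact gathering times is NP-hard [17], and we do not claim that the monitor's calculation is efficient.

## IV. Convergence Analysis

**Assumption 1.**

- **Connectivity.** The graph is connected.
- **Smoothness and convexity.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex.
- **Noise.** Each gradient query uses fresh randomness, is unbiased, and has variance at most $\sigma^2$.

Throughout, $0<\varepsilon\le R^2/100$.

**Theorem 1 (static network).** *Under Assumption 1, for every $N\in\{1,\dots,M\}$, Algorithm 1 returns $\hat x$ with*

$$\mathbb E f(\hat x)-f(x^*)\le\mu\varepsilon/2,\qquad \mathbb E\|\hat x-x^*\|^2\le\varepsilon, \tag{6}$$

*in expected time*

$$\tilde O\Big(\big(B+\sqrt\kappa\,\Phi+\sqrt\kappa\,\Psi(N)\big)\ln\frac{\kappa R^2}{\varepsilon}+\frac QN\Big).$$

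A run of duration $T$ contains at most $2MT/C$ gradients and pulls. With $N=M$ and $\sigma>0$, the objective error is therefore $\tilde O(\sigma^2/(\mu k))$ once the expected number $k$ of these operations is large. This replaces the rate $O(1/\sqrt k)$ of [1, Theorem 3]. With $\sigma=0$, convergence is geometric.

**Theorem 2 (dynamic network).** *Let Assumption 1 hold, and fix any root and any $N$. The link times may vary and need not be symmetric. Suppose that before each step $l$ the monitor has symmetric times, at least $C$ and determined by the past, that bound the actual times during that step. Initialization belongs to the first step and the final broadcast to the last. The monitor generates the samplers from these bounds; let $B_l$ and $\Lambda_l(N)$ be the corresponding parameters. Then (6) holds, and the expected time is*

$$\tilde O\Big(\frac1K\sum_{l=0}^{K-1}\mathbb E\Lambda_l(N)\cdot\ln\frac{\kappa R^2}{\varepsilon}+\mathbb E[B_0+B_{K-1}]+\frac QN\Big).$$

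Both theorems are proved in Appendix C.

For the lower bound we work in $\ell_2$ with $x^0=0$. A worker *knows* a coordinate if it is nonzero in a stochastic gradient that the worker computed, or that could have reached it through the relays performed so far. An algorithm is *zero-respecting* if its queries and its output, made by a designated worker, use only known coordinates. A worker's decisions may depend on the link times, shared randomness, and everything that has reached it. Messages may be arbitrarily long. This class contains Algorithm 1 and NetMax with any policy computed from link times.

Let $T^*$ be the infimum of the worst-case expected output time over zero-respecting algorithms that achieve $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on all instances satisfying Assumption 1 and $\|x^*\|\le R$.

**Theorem 3 (optimality).** *For every connected network with symmetric link times, every $\kappa\ge2$ and every $\sigma\ge0$,*

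$$T^*=\tilde\Omega\Big((B+\sqrt\kappa\,\Phi)\ln\frac{R^2}{\varepsilon}+\min_{1\le N\le M}\Big\{\sqrt\kappa\,\Psi(N)+\frac QN\Big\}\Big).$$

*This holds even if every $f_i$ is $\mu$-strongly convex.*

The proof is in Appendix D. Theorems 1 and 3 match up to powers of $\log M$ and one factor $\ln(\kappa R^2/\varepsilon)$. If $\sigma=0$ and $\varepsilon\le R^2/\kappa$, they match up to powers of $\log M$ alone.

*Remark.* Theorems 1 and 2 of [1] state a contraction factor $\lambda$ that does not depend on the losses. They cannot hold as written, so they do not conflict with Theorem 3. Take $f_i(x)=\mu x^2/2$ and $\sigma=0$, and start all workers at $1$. With learning rate $\alpha<1/\mu$ and a feasible policy, every NetMax model is at least $(1-\alpha\mu)^k$ after $k$ steps. The stated bound would force $(1-\alpha\mu)^2\le\lambda$. But $\lambda<1$ depends on $\alpha$ only through its product with the penalty weight $\rho$. Letting $\alpha\to0$ with $\alpha\rho$ fixed gives a contradiction.

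## V. Performance Evaluation

We evaluate the bounds analytically for $C=1$ and large $M$. Table II omits logarithms and the term $Q/M$, which is present in every entry.

**Table II. Convergence times**

| Network | Full aggregation (1) | Optimal time (2) |
|---|---|---|
| Star | $M\sqrt\kappa$ | $M+\sqrt{M\kappa}+\kappa^{1/4}Q^{1/2}$ |
| Wheel | $\sqrt{M\kappa}$ | $\sqrt M+M^{1/4}\sqrt\kappa+(\kappa Q)^{1/3}$ |
| Graded links | $\sqrt{M\kappa}$ | $\sqrt M+\sqrt\kappa$ |

**Star.** All links have unit time. The center must handle the leaves one by one, so $\tau_v(A)=\Theta(|A|)$ for $|A|\ge2$. Hence $B=\Theta(M)$, $\Phi=\Theta(\sqrt M)$, and $\Psi(N)=\Theta(N)$ for $N\ge2$.

**Wheel.** Add a cycle of unit links through the leaves. Any $l$ arcs of $l$ workers can be gathered in time $O(l)$. Conversely, by Lemma 1, a set gathered in time $l$ is covered by the center and $O(l)$ arcs of length $O(l)$. Thus $B=\Theta(\sqrt M)$ and $G(k)=O(\min\{k,\sqrt M\})$.

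Among $\lceil\sqrt M\rceil$ uniform draws, with high probability every arc of length $O(\sqrt M)$ contains $O(\log M)$. This gives $\Phi=\tilde\Theta(M^{1/4})$. Choosing the arcs richest in $S$ gives $\Psi(N)=O(\sqrt N)$, and $S=V$ gives the matching lower bound for $N\ge2$.

**Graded links.** Take the complete graph with $t_{i,m}=\sqrt{M/\min\{i,m\}}$. The root has index at least $M/2$. Pairwise merging gathers all workers of index at least $i$ in time $O(\sqrt{M/i}\,\log M)$, and worker 1 forces $B\ge\sqrt M$.

With probability at least $1/2$, all of $k$ uniform indices exceed $M/(2k)$, so $\Phi=\tilde\Theta(1)$. Pooling within the upper half of each $S$ gives $\Psi(\lfloor M/2\rfloor)=\tilde O(1)$. For $\kappa\ge M$ and $Q\le M\sqrt\kappa$, the gain over (1) is $\tilde\Theta(\sqrt M)$. By (3), no network allows a larger gain.

## VI. Related Work

**Gossip methods.** Scaman et al. [2] obtain about $\sqrt{\kappa\chi}$ rounds, where $\chi$ is the inverse spectral gap. Sun and Yuan [3] extend this to stochastic gradients. The hop diameter is $O(\sqrt\chi\log M)$, so that many rounds already gather all workers and last at least $B$ in our model. These guarantees are thus no better than (1), up to logarithms. Accelerated asynchronous methods [5], [6] also multiply $\sqrt\kappa$ by a network-wide averaging time. Delays are treated without acceleration in [7], [8].

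**Optimal time on a given network.** The closest works are those of Tyurin and Richtárik [4], who allow unlimited simultaneous transmissions, and Tyurin [9], who limits the bandwidth of each edge. Their main bounds are nonconvex, and [4] also gives accelerated convex methods. With heterogeneous data, their methods aggregate all workers in each iteration. Our use of a root and trees follows [2], [4].

**Variance reduction.** For exact gradients, the star entry of Table II is the known finite-sum rate [10], [11]. Hendrikx et al. [15] sample functions within each worker. Algorithm 1 borrows momentum toward an anchor from [10], random anchor updates from [12], nested anchors from [13], and randomized debiasing from [14]. Our addition is an accelerated analysis of the whole hierarchy, with biased samplers and noisy anchors, that loses only logarithms.

**Scheduling and lower bounds.** The relation between broadcast time, depth and degree is due to Ravi [16]; see [17] for unequal links. We use ball growing [18] and exponential congestion prices [19]. The hard function is Nesterov's chain [20], split between distant workers as in [2] and repeated in orthogonal blocks as in [11]. The noisy oracle comes from [21], and Woodworth et al. [22] use it with convex links of bounded slope. The new step is to show that these instances match the cost of the samplers on every network.

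## VII. Conclusion

We determined, up to logarithms, the convergence time of smooth strongly convex training when each worker pulls from one neighbor at a time. PullLadder attains it, improving on both the NetMax rate and accelerated full aggregation. The method uses a coordinated schedule, and optimality is proved for zero-respecting algorithms on static symmetric networks with equal processors. Efficient policy computation and matching bounds for asymmetric or dynamic networks remain open.

## Appendix

Part A relates schedules to trees, and Part B verifies the communication policy. Parts C and D prove the theorems.

### A. Schedules and Trees

The *load* of a subgraph at $v$ is the sum of the times of its links incident to $v$. Its load, without qualification, is the maximum over $v$.

**Lemma 1.**

(a) *If $\tau_v(A)\le\tau$, there is a tree rooted at $v$ and containing $A$ whose depth and load are at most $\tau$. In time $\tau$, with one vector per pull, it can deliver a weighted sum from $A$ to $v$, or a vector from $v$ to $A$.*

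(b) *Suppose a subgraph has load at most $Y$ and joins each of its vertices to $c$ by a path of length at most $D$. Then its vertices can be gathered at $c$ in time $D+Y\log M$.*

(c) *Suppose independent random subgraphs each have load at most $D$, and their expected loads at any vertex sum to at most $Y$. With probability at least $7/8$, their union has load at most $2Y+D\ln(8M)$.*

*Proof.* (a) For each $u\ne v$ that has a relay to $v$, choose such a relay with the latest start and keep its first pull. Call the puller the parent of $u$. Unless the parent is $v$, the pull kept for it starts no earlier than the pull kept for $u$ ends. The kept pulls therefore form a tree of depth at most $\tau$. Those incident to one worker do not overlap in time, which bounds the load. Forwarding partial sums gathers a sum, and reversing time gives the broadcast.

(b) Take a shortest-path tree. We show by induction that a subtree with $s$ vertices and depth $D'$ can be gathered by time $T=D'+Y\log s$. Its root pulls its children consecutively, finishing at time $T$, with the largest child subtree last. If that child's link has time $t$, it is ready by $T-t$. Every other child subtree has at most $s/2$ vertices and is ready by $T-Y$, no later than the first pull starts.

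(c) Assume $D>0$, and let $Z$ be the total load at one vertex. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{Z/D}\le e^{2Y/D}$. Apply Markov's inequality and a union bound. $\square$

### B. Guarantee for the Communication Policy

**Lemma 2.** *For a sufficiently large absolute constant $c_0$, Algorithm 2 satisfies (4), and its support can always be gathered in time $c_0\sqrt k\,(\Phi+\Psi(N))\log^2M$. This holds for any choice of root.*

*Proof.* If $k\ge M$, use $B\le\sqrt M\,\Phi$. Let $k<M$ and write $\Psi=\Psi(N)$. Summing over the rounds of step 1 and comparing with the harmonic series gives

$$\sum|A|/|S|\le1+\ln M. \tag{7}$$

Consider one round, with $w=w_S>1/k$ and team size $s=\lceil wN/k\rceil\le|A|$. It creates at most $2|A|/s\le(2kM/N)\,|A|/|S|$ teams. By (7), there are at most $2kM(1+\ln M)/N$ teams in total.

*Gathering time.* The tree of this round has depth and load at most $\Psi/\sqrt w\le\sqrt k\,\Psi$. Give each team the subtree traced by the depth-first tour between the first visits to its first and last members. Each link lies in at most two of these subtrees.

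If $s=1$, the subtrees have no links. Otherwise $s\le2wN/k$, and the expected load at any vertex from the sampled teams of this round is at most

$$k\cdot\frac sM\cdot2\sqrt k\,\Psi\le4\sqrt k\,\Psi\,\frac{wN}M\le4\sqrt k\,\Psi\,\frac{|A|}{|S|}.$$

By (7) and Lemma 1(c), the sampled subtrees together have load $O(\sqrt k\,\Psi\log M)$ with probability at least $7/8$. Each has diameter at most $2\sqrt k\,\Psi$.

With probability at least $1/2$, the draws lie on a tree rooted at $c$ with depth and load at most $G(k)\le\sqrt k\,\Phi$. Apply Lemma 1(b) to the union of this tree and the sampled subtrees. It shows that step 3 accepts with probability at least $1/4$.

*Moments.* First consider $a$ before rejection. Its mean is $1/M$ on workers with a team and zero on the others, of which there are at most $M/k$. By Cauchy–Schwarz, the squared bias of $\sum_ia_iv_i$ is at most $\frac1{kM}\sum_i\|v_i\|^2$. Independence of the draws and Jensen's inequality within teams give the same bound on its variance. Similarly,

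$$\mathbb E\|a\|^2\le\frac1M+\frac{\#\text{teams}}{kM}\le\frac{3+2\ln M}N.$$

Conditioning on acceptance multiplies the expectation of a nonnegative variable by at most four. This gives (4). $\square$

### C. Proof of Theorems 1 and 2

Write $\delta(x)=f(x)-f(x^*)$ and $e_j=h_j-\nabla f(u_j)$. Define

$$\mathcal A=\sum_{j=0}^J\delta(u_j)+\frac{n\mu}2\|z-x^*\|^2,\qquad \mathcal H=\sum_{j=1}^J\frac{\|e_j\|^2}{p_j^2},\qquad \mathcal L=\mathcal A+28\eta\mathcal H.$$

The parameters satisfy $n\gamma^2/\mu=\eta$. They also satisfy $\gamma\le p_J/4$, because $p_J\ge1/(4\sqrt\kappa)$. A superscript $+$ marks a value after a step.

**Lemma 3.** *Conditionally on the past, step $l$ satisfies $\mathbb E\mathcal L^+\le(1-\gamma)\mathcal L+84\eta n\nu_l$, where $\nu_l=\beta\sigma^2/b_l$.*

*Proof.* Put $\nu=\nu_l$ and

$$D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle,\qquad \Delta(u,x)=\frac1M\sum_i\|\nabla f_i(u)-\nabla f_i(x)\|^2.$$

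Smoothness and convexity give $\Delta\le2LD$ [20, Theorem 2.1.5]. Let

$$\mathcal D=\sum_{j=1}^Jp_jD(u_j,x),\qquad \mathcal E=\sum_{j=1}^J\frac{\|e_j\|^2}{p_j},\qquad \mathcal V(y)=\sum_{j=0}^J\frac{\mathbb E\|\hat g_j(y)-\nabla f(y)\|^2}{p_j},$$

where the last expectation is over fresh evaluations at a fixed point $y$.

*Errors of the levels.* Given $a$, the gradient noise has mean zero. So for $j<J$, (4) gives

$$\mathbb E\|\hat g_j(y)-\nabla f(y)\|^2\le2\|e_{j+1}\|^2+2p_j^2\Delta(u_{j+1},y)+2p_j\nu.$$

For $j=J$ the left side is at most $p_J\nu$. Since $p_j=4p_{j+1}$,

$$\mathcal V(y)\le\tfrac12\mathcal E+8\sum_{j\ge1}p_j\Delta(u_j,y)+2n\nu.$$

Now use $\Delta(u_j,x^+)\le2\Delta(u_j,x)+2L^2\eta^2\|g\|^2$ and $\sum_{j\ge1}p_j\le1/3$ to obtain

$$\mathcal V(x)\le\tfrac12\mathcal E+16L\mathcal D+2n\nu,\qquad \mathcal V(x^+)\le\tfrac12\mathcal E+32L\mathcal D+6L^2\eta^2\|g\|^2+2n\nu. \tag{8}$$

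*Stored estimates.* Step (d) gives $\mathbb E\mathcal H^+\le\mathcal H-\mathcal E+\mathbb E\mathcal V(x^+)$. Also $\gamma\mathcal H\le\mathcal E/4$. Hence

$$\mathbb E\mathcal H^+\le(1-\gamma)\mathcal H-\tfrac14\mathcal E+32L\mathcal D+6L^2\eta^2\mathbb E\|g\|^2+2n\nu. \tag{9}$$

*The estimator $g$.* For the analysis, draw all $\hat g_j(x)$ in advance. Given them, $g$ has mean $\hat g_J(x)$, so $\mathbb Eg=\nabla f(x)$. Put $\epsilon_j=\mathbb E\|\hat g_j(x)-\nabla f(x)\|^2$. Independence of the coins gives

$$\mathbb E\|g-\nabla f(x)\|^2\le\epsilon_J+\sum_{j\ge1}\frac{2(\epsilon_j+\epsilon_{j-1})}{p_j}\le10\mathcal V(x).$$

By smoothness,

$$\mathbb E\delta(x^+)-\delta(x)\le-\eta\|\nabla f(x)\|^2+\tfrac{L\eta^2}2\mathbb E\|g\|^2\le-\tfrac34\eta\,\mathbb E\|g\|^2+10\eta\mathcal V(x). \tag{10}$$

*Momentum.* Expand the update of $z$. Use convexity of the squared norm and $\langle\nabla f(x),x-x^*\rangle\ge\delta(x)+\frac\mu2\|x-x^*\|^2$. This yields

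$$\tfrac{n\mu}2\mathbb E\|z^+-x^*\|^2\le(1-\gamma)\tfrac{n\mu}2\|z-x^*\|^2-n\gamma\delta(x)-n\gamma(1-\gamma)\langle\nabla f(x),z-x\rangle+\tfrac\eta2\mathbb E\|g\|^2.$$

By (5), the inner-product term, including its sign, equals

$$\sum_{j=0}^J(p_j-\gamma)\big(\delta(u_j)-\delta(x)-D(u_j,x)\big).$$

Add the identities $\mathbb E\delta(u_j^+)=(1-p_j)\delta(u_j)+p_j\mathbb E\delta(x^+)$. With $P=\sum_{j=0}^Jp_j\in[1,4/3]$, and then using (10),

$$\begin{aligned}\mathbb E\mathcal A^+&\le(1-\gamma)\mathcal A+P\big(\mathbb E\delta(x^+)-\delta(x)\big)-\tfrac34\mathcal D+\tfrac\eta2\mathbb E\|g\|^2\\&\le(1-\gamma)\mathcal A-\tfrac34\mathcal D-\tfrac\eta4\mathbb E\|g\|^2+14\eta\mathcal V(x).\end{aligned}$$

Insert (8) and add $28\eta$ times (9). The terms in $\mathcal E$ cancel. The coefficient of $\mathcal D$ is $1120\eta L-3/4<0$, and that of $\mathbb E\|g\|^2$ is $168L^2\eta^3-\eta/4<0$. The noise terms sum to $84\eta n\nu$. $\square$

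*Proof of Theorem 1.* At initialization, $\mathcal A\le nLR^2$ and

$$\mathbb E\mathcal H\le p_J\nu_0\sum_{j=1}^Jp_j^{-2}\le\frac{\nu_0}{2\gamma}.$$

Let $\bar\nu=\beta\sigma^2/\bar b$. Since $1-\gamma\le(1-\gamma/2)^2$, we have $\sum_l(1-\gamma)^{K-1-l}\nu_l\le2\bar\nu/\gamma$ and $(1-\gamma)^K\nu_0\le\bar\nu$. Iterating Lemma 3 gives

$$\mathbb E\delta(\hat x)\le e^{-\gamma K}nLR^2+\frac{182\,n^2\gamma\bar\nu}\mu\le\frac{\mu\varepsilon}4+\frac{\mu\varepsilon}4.$$

Strong convexity completes the proof of (6).

An evaluation at level $j$ uses at most two broadcasts, one gathering, and computation time $2Cb_l/p_j$. The expected number of such evaluations in a step is at most $3p_j$. By Lemma 2, each broadcast or gathering takes time $\tilde O((\Phi+\Psi(N))/p_j)$ for $j<J$. At level $J$ it takes time $B$, and (3) gives

$$p_JB\le\frac B{\sqrt\kappa}+\frac B{\sqrt M}\le\frac B{\sqrt\kappa}+\Phi.$$

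The expected duration of step $l$ is therefore

$$\tilde O\big(\Lambda(N)/\sqrt\kappa+Cb_l\big). \tag{11}$$

We have $K=\tilde O(\sqrt\kappa\ln(\kappa R^2/\varepsilon))$, $C\le\sqrt2\,\Phi$, and

$$C\sum_lb_l\le CK+2C\bar b/\gamma=\tilde O(CK+Q/N).$$

Initialization and the final broadcast add $O(B+Cb_0/\gamma)=\tilde O(B+CK+Q/N)$. Summing these costs proves the theorem. $\square$

*Proof of Theorem 2.* Lemma 3 uses the network only through (4), which holds conditionally on the past. The parameters of Algorithm 1 do not depend on the link times, so the proof of (6) is unchanged. Workers follow the schedules computed from the monitor's bounds and wait if a pull ends early. Thus (11) holds conditionally, with $\Lambda_l(N)$ in place of $\Lambda(N)$. Take expectations and sum over $l$. Initialization and the final broadcast use communication time $O(B_0+B_{K-1})$. $\square$

### D. Proof of Theorem 3

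We first show that slow sampling forces the network to contain well-separated sets of workers. We then place hard functions on these sets, and finally treat the noise.

For an integer $q\ge2$ and prices $y\in\mathbb R_{\ge0}^M$ with $\sum_vy_v\le q$, give each link the *$y$-length* $t_{i,m}(1+y_i+y_m)$. The $y$-length of a path is its ordinary length plus $\sum_vy_v\,\mathrm{load}_v$.

For $1\le s\le M/2$, let $r(s)$ be the largest $r$ such that, for some such $q$ and $y$, there are $q$ disjoint sets of $s$ workers at pairwise $y$-distance at least $r$. The maximum exists by compactness. It is positive and nonincreasing in $s$.

**Lemma 4.** *For $1\le k\le M$ and $s=\lceil M/(16k)\rceil$, we have $G(k)=O(r(s)\log^4M)$.*

*Proof.* Note that $s\le s_0\le M/2$. Put $D=r(s)\log M$.

*Step 1: a dense ball.* Let $s'\ge s$ and $W\subseteq V$. Suppose $q=\lfloor|W|/(4s')\rfloor\ge2$ and $\sum_vy_v\le q$. We claim that some $y$-ball of radius $D$ contains at least $s'$ members of $W$.

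Suppose not. Pick a remaining member of $W$. Take the least $j\ge0$ such that its ball of radius $(j+1)r(s)$ contains at most twice as many remaining members as its ball of radius $jr(s)$. Then $j\le\log M$. Keep the remaining members of the inner ball as a cluster, delete those of the outer ball, and repeat.

The clusters cover at least half of $W$, have fewer than $s'$ members each, and are more than $r(s)$ apart. Merge them greedily into sets with sizes in $[s',2s')$, leaving fewer than $s'$ workers over. There are more than $|W|/(4s')-1/2$ such sets, hence at least $q$. This contradicts the definition of $r(s)$.

*Step 2: few workers are far from the root.* The ball of radius $D$ around $c$ contains at least $s_0$ workers. This is trivial for $M<8$, and otherwise follows from Step 1 with $y=0$, $W=V$ and $s'=s_0$.

Let $U$ be the ball of radius $2D$ around $c$. If $s$ workers lay outside $U$, there would be two sets of size $s$ at distance greater than $r(s)$. Hence $|V\setminus U|\le s-1<M/(16k)$.

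*Step 3: groups with low congestion.* Fix $s'\ge s$. We split $U$ into groups of size $s'$ and a remainder of fewer than $8s'$ workers. Each group will have a hub, and each member $x$ a path $\pi(x)$ to that hub.

Let $W$ be the unassigned part of $U$. Let $\omega_v$ be the total load at $v$ of the paths chosen so far, divided by $s'$, and put $Z=\sum_ve^{\omega_v/D}$. While $q=\lfloor|W|/(4s')\rfloor\ge2$, set $y_v=qe^{\omega_v/D}/Z$. Step 1 supplies a new group and a hub, joined by simple paths of $y$-length at most $D$.

The resulting increments $d_v$ of $\omega_v$ satisfy $d_v\le D$ and $\sum_vy_vd_v\le D$. Since $e^u\le1+2u$ on $[0,1]$, the potential $Z$ grows by a factor of at most $1+2/q$. Each value of $q$ occurs at most four times. At the end, therefore, $Z\le M^9$ and $\omega_v\le9D\ln M$.

For $x$ in the remainder, let $\pi(x)$ be a shortest path to $c$. All paths now have length at most $2D$, and for every $v$,

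$$\frac1{s'}\sum_{x\in U}\mathrm{load}_v(\pi(x))\le9D\ln M+16D. \tag{12}$$

*Step 4: connecting the sample.* Apply Step 3 with $s'=2^hs$ for $h=0,1,\dots$, stopping at the first level with no groups. Call the paths $\pi_h(x)$. Build a random subgraph as follows.

- From each group at each level $h$, choose a uniform member $x$ independently, and add $\pi_h(x)\cup\pi_{h+1}(x)$.
- If $k<M$, add $\pi_0(X)$ for each of the $k$ uniform draws $X$ that lies in $U$. All draws lie in $U$ with probability at least $15/16$.
- If $k=M$, then $s=1$ and $U=V$. Add $\pi_0(x)$ for every worker $x$.

Each hub is joined to a hub of the next level or to $c$. So every vertex of the subgraph is within distance $O(D\log M)$ of $c$ inside it. The pieces are independent and have load at most $4D$ each. By (12) and $ks/M\le2$, their expected total load at any vertex is $O(D\log^2M)$.

Parts (c) and (b) of Lemma 1 now gather the required workers in time $O(D\log^3M)$, with probability at least $7/8-1/16>1/2$. $\square$

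**The hard function.** Given $w\in[1/M,1]$, define $\theta>0$ by $\sinh(\theta/2)=(w(\kappa-1))^{-1/2}$. Since $\kappa\ge2$,

$$\theta\le3/\sqrt{w\kappa},\qquad \theta=O(\log M). \tag{13}$$

Fix a constant $x_0>0$. Let $\phi(0)=0$, and let $\phi'(u)$ be $u$ clipped to magnitude $x_0(1-e^{-\theta})$. For $x=(x_1,x_2,\dots)\in\ell_2$ and $j\ge1$, *term $j$* is the function $\frac{L-\mu}4\phi(x_{j-1}-x_j)$.

Each $f_i$ will be $\frac\mu2\|x\|^2$ plus some of these terms, so it is $\mu$-strongly convex and $L$-smooth. If each term is held by exactly $wM$ workers, then $x_j^*=x_0e^{-\theta j}$. Indeed, no clipping occurs at this point, and stationarity reduces to

$$\tfrac14w(L-\mu)(1-e^{-\theta})^2=\mu e^{-\theta}, \tag{14}$$

which is the definition of $\theta$. Thus a point supported on the first $j$ coordinates has squared error at least $e^{-2\theta j}\|x^*\|^2$.

By induction, the coordinates known to a worker form an initial segment. A gradient extends this segment by at most one, and extends it to $j$ only if the worker holds term $j$.

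We use the following consequence of Markov's inequality. Suppose that, with probability at least $1/2$, every point available to the output worker by time $T$ has squared error at least $8\varepsilon$. An algorithm with mean squared error at most $\varepsilon$ then runs beyond $T$ with probability at least $3/8$. Its expected time is therefore $\Omega(T)$.

**Lemma 5.** $T^*=\tilde\Omega\big((B+\sqrt\kappa\,\Phi)\ln(R^2/\varepsilon)\big)$.

*Proof.* Fix $k$, and let $s=\lceil M/(16k)\rceil$ and $w=s/M$. Take prices $y$ and sets $S_1,\dots,S_q$ attaining $r=r(s)$. Use $q$ orthogonal copies of the hard function, with exact gradients, scaled equally so that $\|x^*\|=R$. In copy $a$, give the odd terms to $S_a$ and the even terms to $S_{a+1}$, with indices modulo $q$.

Let $Z_a$ be the set of workers at $y$-distance less than $r/2$ from $S_a$. These sets are disjoint, so the output worker $o$ lies outside at least $q-1$ of them. We consider only those indices $a$.

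Let $j_a$ be the last coordinate of copy $a$ known to $o$ at time $T$. Let $T_j$ be the first time any worker knows coordinate $j$ of that copy. For odd $j<j_a$, coordinate $j$ must travel from $S_a$ to $S_{a+1}$ during $[T_j,T_{j+1}]$. If $j_a$ is odd, that coordinate must travel from $S_a$ to $o$ during $[T_{j_a},T]$.

This gives $\lceil j_a/2\rceil$ relays, disjoint in time, that start in $S_a$ and leave $Z_a$. Truncate each at its first exit from $Z_a$. Each truncated relay has $y$-length at least $r/2$ and reads only workers in $Z_a$.

The retained pulls have total duration at most $qT$. They are all distinct, and a worker makes at most one of them at a time. A worker is also read by at most one of them at a time, because it lies in at most one $Z_a$. Their total $y$-length is thus at most

$$qT+2T\sum_vy_v\le3qT.$$

It follows that $\sum_aj_a\le12qT/r$. At least $q-1-q/4\ge q/4$ copies therefore have $j_a\le48T/r$. Every point available to $o$ then has squared error at least $\frac14R^2e^{-96\theta T/r}$. This equals $8\varepsilon$ at

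$$T=\frac{r}{96\,\theta}\ln\frac{R^2}{32\varepsilon}.$$

By Lemma 4, (13) and $w\ge1/(16k)$, this time is $\tilde\Omega\big(G(k)(1+\sqrt{\kappa/k})\ln(R^2/\varepsilon)\big)$. Maximize over $k$. $\square$

**Lemma 6.** *We have $T^*=\Omega(Q/M)$, and $T^*=\tilde\Omega(\min\{\sqrt\kappa\,\Psi(N),\,Q/N\})$ for every $N$.*

*Proof.* Assume $\sigma>0$. Given a set $S$, let $w=w_S$. Use one copy of the hard function, give all terms to every member of $S$, and scale so that $\|x^*\|^2=100\varepsilon$. Put $j^*=\lfloor1/\theta\rfloor+1$. Until coordinate $j^*$ is known, the squared error is at least $100e^{-2}\varepsilon>8\varepsilon$.

Consider a point whose last nonzero coordinate is $j$, with $j=0$ at the origin. Coordinate $j+1$ of a local gradient has magnitude at most $\Gamma=\frac{L-\mu}4x_0(1-e^{-\theta})$. By (14) and $\coth(\theta/2)\le1+2/\theta\le3j^*$,

$$\Gamma^2=\frac{\mu^2\|x^*\|^2}{w^2}\coth\frac\theta2\le\frac{300\,j^*\mu^2\varepsilon}{w^2}.$$

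The oracle of a member of $S$ multiplies this coordinate by $\zeta/p$, where $\zeta\sim\mathrm{Bernoulli}(p)$ is a fresh coin and

$$p=\min\{1,\Gamma^2/\sigma^2\}\le\frac{300\,j^*C}{w^2Q}. \tag{15}$$

At other workers, and at points of infinite support, the oracle is exact. It is unbiased with variance at most $\sigma^2$. Each new coordinate requires a successful coin at a member of $S$.

First take $S=V$. By time $T=Q/(600M)$, at most $MT/C$ coins have been tossed. By (15), the expected number of successes is at most $j^*/2$. Markov's inequality gives the first claim.

For the second claim, assume $\Psi(N)>0$ and let $S$ attain it. Put $\tau=\tau(S,N)/2$, so that $C/2\le\tau\le B$. Divide time into windows of length $\tau$. Fix one window, and condition on the algorithm's randomness and on all coins of gradients completed by its start.

Reconstruct the state of a worker $v$ at the end of the window by following its events in order. When a gradient completes, reveal its coin. When a pull that started inside the window completes, first reconstruct, in the same way, the state of the worker being read at the start of that pull. Coins already revealed are reused. Decisions depend only on received information, so each newly revealed coin is Bernoulli$(p)$ given the earlier ones.

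Every worker visited has a relay to $v$ inside the window. By the choice of $\tau$, fewer than $w^2N$ of them belong to $S$. Each completes at most $\tau/C+1\le3\tau/C$ gradients in the window. By (15), the number $Y_v$ of revealed successes is therefore dominated by a binomial variable with mean at most $\xi=900j^*N\tau/Q$. Hence

$$\mathbb Ee^{Y_v}\le e^{2\xi},\qquad \mathbb E\max_vY_v\le\ln M+2\xi.$$

During the window, the last coordinate known anywhere advances by at most $\max_vY_v$. Now set

$$T=\min\Big\{\frac{j^*\tau}{8\ln M},\ \frac{Q}{14400N}\Big\}.$$

If $T\ge\tau$, at most $2T/\tau$ windows cover $[0,T]$. The expected advance is then at most $j^*/4+j^*/4$, so $T^*=\Omega(T)$. If $T<\tau$, then $T<B$, and Lemma 5 gives $T^*=\tilde\Omega(T)$. Finally, (13) gives $j^*\tau\ge\sqrt\kappa\,\Psi(N)/6$. $\square$

*Proof of Theorem 3.* By Lemma 6, there is $T'=\tilde O(T^*)$ such that $Q/M\le T'$ and $\min\{\sqrt\kappa\,\Psi(N),Q/N\}\le T'$ for all $N$. Choose the largest $N\le M$ with $\sqrt\kappa\,\Psi(N)\le T'$. It exists because $\Psi(1)=0$.

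If $N=M$, then $Q/N\le T'$. Otherwise $Q/(N+1)\le T'$, so $Q/N\le2T'$. In both cases,

$$\sqrt\kappa\,\Psi(N)+Q/N\le3T'.$$

Combining this with Lemma 5 proves the theorem. $\square$
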